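# Gaussian mixtures based IRLS from the least-squares start: exact recovery, quadratic rate and sharp dynamic range

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Gaussian mixtures based IRLS algorithms of Ravazzi and Magli are known to be quadratically fast near a sparse solution, but not to get near one. We prove that they do so from the minimum-norm solution. Consider a Gaussian matrix with $m$ rows and $n$ columns, and all $k$-sparse signals of dynamic range at most $R$. Relative accuracy $\varepsilon$ is reached after $O(\log(nR)+\log\log(1/\varepsilon))$ weighted least-squares solves. With the original mixing weight $K/n$, where $K\ge k$, this holds for all three algorithms once $m\ge K\,\mathrm{polylog}(nR)$. With a smaller mixing weight, $O(k\log(nR))$ measurements suffice for ML-IRLS and EM-IRLS. The dependence on $R$ in the latter bound is sharp: both algorithms fail on a $k$-sparse signal of dynamic range $\exp(O(m/k))$. We also remove the null space property from the local theorem.**

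***Index Terms*—Compressed sensing, dynamic range, expectation maximization, Gaussian scale mixtures, iteratively re-weighted least squares, quadratic convergence.**

## I. Introduction

Compressed sensing asks for a sparse vector to be reconstructed from an underdetermined linear system. Iteratively re-weighted least squares (IRLS) does this by solving a sequence of quadratic problems. Its theory has two branches. Weights derived from the $\ell_1$ norm give global convergence at a linear rate [2], [3]. Non-convex weights give superlinear convergence, but the guarantees begin only when the support has in effect been found [1], [2], [4].

The Gaussian scale mixture algorithms (GSM-IRLS) of Ravazzi and Magli [1] belong to the second branch. Theorem 3 of [1] gives convergence to a fixed point, which need not be sparse. Theorem 4 of [1] gives a quadratic rate, under the null space property, in a neighborhood of the sparse solution. That the iterates enter this neighborhood is supported only by experiments.

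We replace these statements by a recovery theorem whose hypotheses can be checked in advance. The update rules of [1] are kept, and no annealing schedule or preliminary convex solver is added. We prove three results.

1. Local quadratic convergence needs only linear independence of the relevant columns, and holds in an explicit region.
2. For Gaussian matrices, the iterates enter that region within $4\log(nR)$ steps, simultaneously for all $k$-sparse signals of dynamic range at most $R$.
3. The restriction on $R$ is real. With a suitable mixing weight, the largest dynamic range that ML-IRLS and EM-IRLS recover uniformly is $\exp(\Theta(m/k))$.

### A. Outline of the paper

Section II sets up the problem and reviews known guarantees. Section III describes the algorithms and the idea of the analysis. The theorems are in Section IV, and Section V concludes. All proofs are in the Appendix.

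### B. Notation and preliminary definitions

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. Submatrices are written $B_{F,T}$. Products of vectors are entrywise, and logarithms are natural.

**Definition 1.** *The dynamic range of $x\neq0$ is $R(x)=\|x\|/\min_{i\in\mathrm{supp}(x)}|x_i|$.*

## II. The sparse recovery problem

### A. Sparse signal reconstruction

We observe $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$ has rank $m<n$ and $x^\star\ne0$ has support $S$ with $|S|\le k$. Let $P$ be the orthogonal projection onto the row space of $A$, and put
$$\nu=m/n,\qquad H=P/\nu-I .$$
The minimum-norm solution of $Ax=y$ is $A^\dagger y=Px^\star$. We call $A$ *Gaussian* if its entries are i.i.d. centered normal variables.

### B. Known guarantees for IRLS

Daubechies, DeVore, Fornasier and Güntürk [2] proved local convergence of order $2-\tau$ for $\ell_\tau$ weights. Peng, Kümmerle and Vidal [4] reached order two, within an $\ell_1$ distance of $x^\star$ proportional to its smallest nonzero entry. They work with the equivalent robust regression problem.

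For $\ell_1$ weights, Kümmerle, Mayrink Verdun and Stöger [3] proved a global linear rate. For Gaussian matrices their bound is $O(n\sqrt{\log n/m}\,\log(1/\varepsilon))$ iterations. Running their method first and then switching to non-convex weights, as discussed in [4], leaves a first phase whose bound is polynomial in $n$.

Global results also exist for robust regression [5], robust subspace recovery [6] and nuclear norm minimization [7]. None of them covers the mixture weights of [1].

## III. GSM based IRLS

### A. The algorithms

Fix a sparsity guess $K$ with $k\le K<n$, and a mixing weight $p\in(0,1/2]$. The choice in [1] is $p=K/n$. The state at time $t$ consists of beliefs $\pi^{(t)}\in[0,1]^n$ and variances $\alpha_t,\beta_t$. Put
$$q^{(t)}=1-\pi^{(t)},\qquad r_t=\beta_t/\alpha_t,\qquad \omega^{(t)}=\pi^{(t)}/\alpha_t+q^{(t)}/\beta_t .$$
An iteration first computes the estimate and the posterior odds:
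$$x^{(t+1)}=\arg\min_{Ax=y}\sum_i\omega_i^{(t)}x_i^2,\qquad 
o_i=\frac{p}{1-p}\,r_t^{-1/2}\exp\Big(\frac{(1-1/r_t)(x_i^{(t+1)})^2}{2\alpha_t}\Big).\tag{1}$$
The three algorithms differ in the new beliefs.

- **ML-IRLS** sets $\pi_i^{(t+1)}=1$ if $o_i<1$, and $0$ otherwise. This solves the minimization [1, (21)].
- **EM-IRLS** sets $\pi_i^{(t+1)}=1/(1+o_i)$.
- **K-EM-IRLS** takes the EM beliefs and sets the $K$ smallest to zero. We call those indices *forced*.

Let $\epsilon_{t+1}$ be the minimum of $\epsilon_t$ and $1/n$ times the $(K+1)$-th largest magnitude in $x^{(t+1)}$. With $x,\pi,q$ taken at time $t+1$, the new variances are
$$\alpha_{t+1}=\frac{\sum_i\pi_ix_i^2+\epsilon_{t+1}^2}{\sum_i\pi_i},\qquad 
\beta_{t+1}=\frac{\sum_iq_ix_i^2+\epsilon_{t+1}^2}{\sum_iq_i}.\tag{2}$$
If $\alpha_t=0$, the algorithm stops and the sequences are continued as constants.

As in [1], $\pi^{(0)}=\mathbb 1$ and $\epsilon_0=1$, so $x^{(1)}=A^\dagger y$. The initial variances are left open in [1]. We allow any values with
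$$\|A^\dagger y\|^2\le n\alpha_0\le4\|A^\dagger y\|^2,\qquad 2\le r_0\le n.\tag{3}$$

### B. Basic idea

Each iterate splits into a nearly sparse part and a residual in the row space of $A$. The variance $\alpha_t$ bounds the mean square of this residual. The belief update therefore acts as a threshold test at the current noise level. While few coordinates pass the test, $r_t$ first grows beyond $1/\nu$, and then the error contracts.

The difficulty is that a falsely detected coordinate is amplified by the next solve and may stay detected. False detections thus accumulate. We bound their total over the whole run, in two ways according to the size of $p$.

The squared threshold is about $\alpha_t\log(r_t/p^2)$. One very large entry of $x^\star$ inflates $r_t$ and can hide the other entries forever. This is the source of the limit on the dynamic range.

### C. Relation to prior literature

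Thresholds proportional to the residual norm go back to StOMP [9]. Our contraction step follows the pattern of restricted isometry arguments for thresholding methods such as [10].

The smallest eigenvalue of $P_{T,T}$ was used by Qiu and Dogandžić [8] to analyze an EM-type thresholding method. Their recovery theorem needs it to exceed $1/2$ for all small $T$, which forces $m>n/2$. Here it is of order $m/n$.

The orthogonality argument in Lemma 2 comes from [2] and [1, Lemma 4]. The net and concentration arguments are standard [11], [13].

## IV. Theoretical results

The first theorem holds for every matrix.

**Theorem 1** (Quadratic rate). *Let $R\ge R(x^\star)$, and let $T\supseteq S$ satisfy $\lambda_{\min}(P_{T,T})\ge\sigma>0$. For K-EM-IRLS, assume the same bound for every set obtained by adding at most $K$ indices to $S$. Put $M=8nR/\sigma$. Suppose that at some time $t_0\ge1$*
$$\pi_i^{(t_0)}\ge\tfrac12\quad(i\notin T),\qquad \alpha_{t_0}\le\frac{\|x^\star\|^2}{M^4\log(2/p)}.\tag{4}$$
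*Then for all $t\ge t_0$*
$$\|x^{(t+1)}-x^\star\|\le\frac{M\alpha_t}{\|x^\star\|},\qquad \alpha_{t+1}\le\frac{3M^2\alpha_t^2}{\|x^\star\|^2}.\tag{5}$$
*In particular,*
$$\|x^{(t_0+1+j)}-x^\star\|\le2^{-2^j}\|x^\star\|\qquad(j\ge0).\tag{6}$$

The bounds (5) express quadratic convergence in the same sense as [1, Theorem 4]. The matrix $P_{S,S}$ is positive definite exactly when the columns of $A$ indexed by $S$ are independent. This is necessary for recovery even when $S$ is known.

Our main theorem shows that (4) is reached.

**Theorem 2** (Recovery from the least-squares start). *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $A$ be Gaussian with $m\le n/2$, let $R\ge1$, and put $\ell=\log(nR/p)$. Assume one of the conditions*

*(a) $m\ge C_1(k+np)\,\ell^9$;*

*(b) $p\le(nR)^{-C_0}$ and $m\ge C_1k\ell$.*

*With probability at least $1-2/n$, the following holds for ML-IRLS and EM-IRLS, for every nonzero $k$-sparse $x^\star$ and every initialization (3). There is a time $t_0\le4\log(nR)$ such that*
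$$\|x^{(t_0)}-x^\star\|\le2(n^2R)^{-2}\|x^\star\| .\tag{7}$$
*If $R(x^\star)\le R$, then $x^{(t)}\to x^\star$, and (5)–(6) hold with $M=16n^2R/m$.*

*In case (a) with $p=K/n$, the same holds for K-EM-IRLS. In case (b),*
$$t_0\le5+\frac{68\log(nR)}{\log(m/(k\ell))}.$$

Case (a) covers the algorithms with their published mixing weight, once $m\ge CK\log^9(nR)$. Case (b), with $p=(nR)^{-C_0}$, needs only $m\ge Ck\log(nR)$.

In both cases relative accuracy $\varepsilon$ costs $O(\log(nR)+\log\log(1/\varepsilon))$ solves. If $R$ is polynomial in $n$ and $m/(k\ell)\ge n^c$ for a fixed $c>0$, then in case (b) the quadratic phase starts after a bounded number of solves.

**Theorem 3** (Failure at large dynamic range). *Let $k\ge2$, and let the hypotheses of Theorem 2 hold with $R=n$. With probability at least $1-3/n$, the following holds for every $0<\gamma\le\mathrm e^{-80m/k}$. For the $k$-sparse signal $x^\star=(1,\gamma,\dots,\gamma,0,\dots,0)$ with $k-1$ entries equal to $\gamma$, both ML-IRLS and EM-IRLS, initialized by (3), satisfy*
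$$\|x^{(t)}-x^\star\|\ge\tfrac12\gamma\sqrt{k-1}\qquad\text{for all }t\ge2+8\log n .$$

The two theorems match. Let $k\ge2$ and $4C_0C_1k\log n\le m\le n/2$. Choose $p=\exp(-m/(2C_1k))$, which requires no knowledge of the dynamic range. Then (b) holds both for $R=n$ and for $R=\exp(m/(4C_0C_1k))$. With high probability, every $k$-sparse signal of dynamic range at most $\exp(m/(4C_0C_1k))$ is recovered, while one of dynamic range at most $2\exp(80m/k)$ is not.

## V. Concluding remarks

For Gaussian matrices, GSM-IRLS finds its region of quadratic convergence in logarithmically many steps. With a tuned mixing weight, the dynamic range that ML-IRLS and EM-IRLS can handle is determined up to a constant in the exponent. Basis pursuit and hard thresholding pursuit have no such limit and need only $O(k\log(\mathrm en/k))$ measurements [10], [11], so Theorem 3 identifies a cost of the mixture weights.

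Our constants are large, and we do not expect the exponent $9$ in case (a) to be optimal. Noisy measurements and arbitrary initial beliefs are not treated.

## Appendix

### A. Preliminary estimates

We use only the following properties of the beliefs:
$$\pi_i^{(t+1)}\le1/o_i\ \text{ for all }i,\qquad q_i^{(t+1)}\le o_i\ \text{ unless $i$ is forced}.\tag{8}$$
With $x=x^{(t+1)}$, formula (1) gives
$$o_i\le2p\,r_t^{-1/2}\mathrm e^{x_i^2/(2\alpha_t)},\qquad 1/o_i\le p^{-1}r_t^{1/2}\mathrm e^{-x_i^2/(4\alpha_t)},\tag{9}$$
where the second bound requires $r_t\ge2$. For $t\ge1$, the updates imply
$$\sum_i\pi_i^{(t)}(x_i^{(t)})^2\le n\alpha_t,\qquad\sum_i\omega_i^{(t)}(x_i^{(t)})^2\le n,\qquad\epsilon_t\le\frac{\|x^{(t)}-x'\|}n\tag{10}$$
for every $K$-sparse $x'$. Nothing else about $\epsilon_t$ is used. All these relations are invariant under scaling, so we may take $\|x^\star\|=1$ when convenient.

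**Lemma 1.** *Let $\alpha_t>0$ and $r_t\ge1$. Put $x=x^{(t+1)}$ and*
$$\theta=\alpha_t\omega^{(t)},\quad v=\theta x,\quad u=x-v,\quad d=x^\star-u,\quad z=u+v/\nu .$$
*Then $\max(\pi_i^{(t)},1/r_t)\le\theta_i\le\min(1,\pi_i^{(t)}+1/r_t)$ and $|x_i|\ge\nu|z_i|$. Moreover,*
$$v=Pd,\qquad x-x^\star=-(I-P)d,\qquad z=x^\star+Hd,\qquad\|v\|^2\le n\alpha_t .$$

*Proof:* The entrywise bounds follow from $\theta=\pi^{(t)}+q^{(t)}/r_t$ and $z=(1-\theta+\theta/\nu)x$. Optimality in (1) makes $v$ orthogonal to $\ker A$. Since $Px=Px^\star$, we get $v=P(x-u)=Pd$. The next two identities follow.

Finally, $\|v\|^2\le\alpha_t\sum_i\omega_i^{(t)}x_i^2$, and this sum is at most $n$. For $t=0$ this is (3). For $t\ge1$ it follows from (10), because $x^{(t)}$ is feasible in (1). ∎

**Lemma 2.** *Let $t\ge1$, $T\supseteq S$, $\lambda_{\min}(P_{T,T})\ge\sigma>0$, and $\pi^{(t)}\ge1/2$ off $T$. Then*
$$\|x^{(t)}-x^\star\|^2\le2n\alpha_t/\sigma .\tag{11}$$
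*Suppose also that $\frac12\le\|x^{(t)}\|\le\frac32$, $\epsilon_t\le\frac14$ and $0<n\alpha_t\le\frac1{16}$. Then $r_t\ge2$, and $x=x^{(t+1)}$ satisfies*
$$\|x-x^\star\|\le\frac{2\alpha_t}\sigma\sum_{i\in S}\omega_i^{(t)}|x_i^\star|,\tag{12}$$
$$o_i\le\sqrt{8n\alpha_t}\,\mathrm e^{x_i^2/(2\alpha_t)},\qquad1/o_i\le2p^{-1}\alpha_t^{-1/2}\mathrm e^{-x_i^2/(4\alpha_t)} .\tag{13}$$

*Proof:* For $\eta\in\ker A$ we have $\|\eta_T\|^2\le\|(I-P)_{T,T}\|\,\|\eta\|^2$, so $\|\eta_{T^c}\|^2\ge\sigma\|\eta\|^2$. Taking $\eta=x^{(t)}-x^\star$ and using (10) gives (11).

Next, $\sum_iq_i^{(t)}(x_i^{(t)})^2\ge\frac14-n\alpha_t\ge\frac18$, so $\sum_iq_i^{(t)}\ge\frac1{18}$. Hence $\frac1{8n}\le\beta_t\le\frac94+\frac{18}{16}\le4$. This gives $r_t\ge2$, and (13) follows from (9).

For $\eta=x-x^\star$, optimality gives $\sum_i\omega_i^{(t)}x_i\eta_i=0$. Therefore
$$\frac{\sigma\|\eta\|^2}{2\alpha_t}\le\sum_i\omega_i^{(t)}\eta_i^2=-\sum_{i\in S}\omega_i^{(t)}x_i^\star\eta_i\le\|\eta\|\sum_{i\in S}\omega_i^{(t)}|x_i^\star| ,$$
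which is (12). ∎

### B. Quadratic rate of convergence

*Proof of Theorem 1:* Let $\|x^\star\|=1$, and note that $M\ge8nR\ge16R$. Assume (4) at time $t$, and write $\alpha=\alpha_t$ and $x=x^{(t+1)}$. If $\alpha=0$, then $x^{(t)}=x^\star$ by (11). So let $\alpha>0$.

By (11), $\|x^{(t)}-x^\star\|\le1/(2R)$, and all of Lemma 2 applies. For $i\in S$ we have $|x_i^\star|\le R(x_i^\star)^2\le4R(x_i^{(t)})^2$. Thus (10) and (12) give
$$\|x-x^\star\|\le M\alpha\le1/(2R).$$

For $i\notin S$ we have $x_i^2\le M^2\alpha^2\le\alpha$, so $o_i\le\sqrt{8\mathrm en\alpha}\le1/2$. Hence $\pi^{(t+1)}\ge1/2$ off the set $T'$ consisting of $S$ and any forced indices. This set satisfies $\lambda_{\min}(P_{T',T'})\ge\sigma$. In particular $T'\neq[n]$, so $\sum_i\pi_i^{(t+1)}\ge1/2$.

For $i\in S$ we have $|x_i|\ge1/(2R)$, and so
$$\pi_i^{(t+1)}\le2p^{-1}\alpha^{-1/2}\mathrm e^{-1/(16R^2\alpha)}\le\alpha^2 .$$
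The last step holds because, by (4),
$$\frac1{16R^2\alpha}\ge\frac{16}{M^2\alpha}\ge\log\frac2p+8\alpha^{-1/2}\ge\log\frac2p+\frac52\log\frac1\alpha .$$

Now (2) and (10) give
$$\alpha_{t+1}\le2\big(\tfrac94\alpha^2+M^2\alpha^2+\tfrac14M^2\alpha^2\big)\le3M^2\alpha^2\le\alpha .$$
So (4) holds at time $t+1$ with $T'$, and (5) follows by induction. The quantity $3M^2\alpha_t$ is at most $1/2$ at time $t_0$, and each later value is at most the square of the previous one. This gives (6). ∎

### C. Two properties of Gaussian matrices

Define
$$\Delta(s,J)=\max\Big(\sum_{j=1}^J\|H_{F_j,T}\|^2\Big)^{1/2},$$
where the maximum is over $|T|\le s$ and disjoint, possibly empty, sets $F_1,\dots,F_J\subseteq T$. For $J=1$ this is the restricted isometry constant of $P/\sqrt\nu$. In the next bound $J$ and $\log n$ are added rather than multiplied. This is what makes case (b) sharp.

**Lemma 3.** *Let $A$ be Gaussian. For a fixed matrix $B$ of Frobenius norm at most $1$, and $0<\tau\le1$,*
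$$\mathbb P\big(\operatorname{tr}(HB)>\tau\big)\le\mathrm e^{-m\tau^2/8}.\tag{14}$$
*If $200s(J+\log n)\le m$, then with probability at least $1-1/n$*
$$\Delta(s,J)^2\le200s(J+\log n)/m .$$

*Proof:* We may take $B$ symmetric and the entries of $A$ standard. Write $A=(AA^\top)^{1/2}U$. By rotation invariance, $U$ is independent of $AA^\top$. Since $P=U^\top U$ and $\mathbb E\,AA^\top=nI$,
$$H=\mathbb E[A^\top A/m-I\mid U].$$
A standard normal $g$ satisfies $\mathbb E\,\mathrm e^{\mu(g^2-1)}\le\mathrm e^{2\mu^2}$ for $|\mu|\le1/4$. Jensen's inequality and diagonalization of $B$ give $\mathbb E\,\mathrm e^{\lambda\operatorname{tr}(HB)}\le\mathrm e^{2\lambda^2/m}$ for $0\le\lambda\le m/4$. Markov's inequality with $\lambda=m\tau/4$ proves (14).

For the second claim we may take $|T|=s$. There are at most $n^s(J+1)^s$ choices of $T,F_1,\dots,F_J$. For each choice, the quantity to be bounded is the supremum of $\sum_j\langle f_{F_j},Hw_j\rangle$ over $f,w_1,\dots,w_J$ in the unit ball of $\mathbb R^T$.

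This expression is bilinear in $f$ and $(w_j)_j$. Restricting all $J+1$ vectors to a $1/4$-net of at most $9^s$ points therefore loses at most a factor $2$. The expression equals $\operatorname{tr}(HB)$ with $B=\sum_jw_jf_{F_j}^\top$. This matrix has Frobenius norm at most $1$, because the $F_j$ are disjoint.

Apply (14) with $\tau^2=50s(J+\log n)/m$. The failure probability is at most $n^s(J+1)^s9^{s(J+1)}\mathrm e^{-6s(J+\log n)}\le1/n$. ∎

For $b\ge1$ let
$$\psi(\xi)=\exp\big(-(b^2-\xi^2)_+/4\big).$$
This function is $(b/2)$-Lipschitz, is nondecreasing in $|\xi|$, and equals $1$ for $|\xi|\ge b$.

**Lemma 4.** *Let $A$ be Gaussian and $k\le n/2$. With probability at least $1-1/n$, every set $U$ of size $k$ and every $h$ supported on $U$ with $\|Ph\|^2\le n-k$ satisfy*
$$\sum_{i\notin U}\psi\big((Ph)_i\big)^2\le Cb^2\big(n\mathrm e^{-b^2/2}+k\log n\big),$$
*where $C$ is an absolute constant.*

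*Proof:* Let $N=n-k$, let $g$ be uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$, and put $\Phi(g)=(\sum_i\psi(g_i)^2)^{1/2}$. The cap estimate $\mathbb P(|g_1|>\xi)\le2\mathrm e^{-\xi^2/2}$ [12, Lemma 2.2] gives
$$\mathbb E\,\psi(g_1)^2=\mathrm e^{-b^2/2}+\int_0^b\xi\,\mathrm e^{(\xi^2-b^2)/2}\,\mathbb P(|g_1|>\xi)\,d\xi\le(1+b^2)\mathrm e^{-b^2/2}.$$
The function $\Phi$ is $(b/2)$-Lipschitz. Concentration on the sphere [13, Theorem 5.1.4] gives $\mathbb P(\Phi>\mathbb E\Phi+b\tau)\le2\mathrm e^{-c\tau^2}$ for an absolute $c>0$.

Fix $U$. The subspace $V=\{(Ph)_{U^c}:\operatorname{supp}h\subseteq U\}$ of $\mathbb R^N$ has dimension at most $k$, and its law is rotation invariant. We may therefore regard it as a uniformly random rotation of an independent copy, and condition on that copy.

The sphere of radius $\sqrt N$ in the copy has a $1$-net of at most $(3\sqrt n)^k$ points. Take $\tau^2$ to be a large multiple of $k\log n$, and use a union bound over the net and the at most $n^k$ sets $U$. This gives the claim on the sphere of radius $\sqrt N$ in $V$. Monotonicity of $\psi$ extends it to the ball. ∎

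### D. Recovery from the least-squares start

Take $C_0=2\cdot10^4$ and $C_1$ sufficiently large. In particular $m$ and $n$ exceed any fixed constant. Define

- in case (a): $\ \delta^2=10^{-7}\ell^{-3}$, $\ s=\lfloor\delta^2m/(800\ell)\rfloor$, $\ \kappa=\delta^2$;
- in case (b): $\ \delta^2=1600k\ell/m$, $\ s=2k$, $\ \kappa=1/n$.

In both cases put
$$b^2=2\log\frac\kappa{4p},\qquad\zeta=(n^2R)^{-2},\qquad J=\Big\lfloor5+\frac{17\log(nR)}{\log(1/\delta)}\Big\rfloor .$$
The hypotheses give $J\le4\log(nR)$, $k\le s$, and
$$\kappa\le\delta\le\tfrac1{2000},\qquad800s\ell\le\delta^2m,\qquad1\le b^2\le2\ell,\qquad\kappa b^2\le\tfrac13 .\tag{15}$$
For $b\ge1$ in case (a), note that $m\le n$ forces $p\le1/(C_1\ell^9)$. In case (b) we have $b^2\ge\log(1/p)\ge C_0\log(nR)$.

We work on the event that $\Delta(2s,1)\le\delta$ and that

- in case (a), the conclusion of Lemma 4 holds;
- in case (b), $\Delta(2k,J)^2\le400k(J+\log n)/m$.

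By Lemmas 3 and 4, this event has probability at least $1-2/n$. It does not depend on $x^\star$. On it, for $|F|\le2s$ and every vector $h$,
$$\sqrt{\nu(1-\delta)}\,\|h_F\|\le\|Ph_F\|\le\sqrt{\nu(1+\delta)}\,\|h_F\|,\qquad\|(Ph)_F\|\le\sqrt{\nu(1+\delta)}\,\|h\| .\tag{16}$$

Let $\|x^\star\|=1$. We measure progress by
$$a_t=\sqrt{n\alpha_t/\nu},\qquad\text{so that}\qquad\nu^2a_t^2=m\alpha_t .$$
Choose $T_0\supseteq S$ of size $k$. With $v$ from Lemma 1 at time $t$, put $\xi^{(t)}=v/\sqrt{\alpha_t}$. Let $T_{t+1}$ consist of $T_t$, the indices with $|\xi_i^{(t)}|>b$, and any indices forced at this step.

Call time $t$ *thin* if
$$|T_t|\le s,\qquad q_i^{(t)}\le\kappa\quad(i\notin T_t),\qquad\sum_iq_i^{(t)}\le2s .$$
Time $0$ is thin.

**Lemma 5.** *Let $t$ be thin, with $\alpha_t>0$ and $r_t\ge1$. Write $T=T_t$, $a=a_t$ and $w=d_{T^c}$. For every $|F|\le s$,*
$$\|w\|\le2\kappa\sqrt\nu\,a,\qquad\|(Pw)_F\|\le3\kappa\nu a,\qquad\|d_T\|\le2a,$$
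$$\|z_T-x^\star\|\le5\delta a,\qquad\|d_{T\setminus S}\|\le5\delta a,\qquad\|d\|\le\|\min(1,\theta/\nu)\,x^\star\|+7\delta a .$$

*Proof:* Off $T$ we have $\theta_i\ge1-\kappa$, so $|w_i|=|u_i|\le2\kappa|v_i|$. Since $\|v\|\le\sqrt\nu a$, the first bound follows. The second and third follow from (16) and $Pd_T=v-Pw$. The fourth follows from $z_T-x^\star=(Hd_T)_T+(Pw)_T/\nu$.

Let $\lambda=\theta/(\nu(1-\theta)+\theta)$. Then $0\le\lambda\le\min(1,\theta/\nu)$ and $u=(1-\lambda)z$. Hence
$$d_T=\lambda x^\star-(1-\lambda)(z_T-x^\star),$$
which gives the last two bounds. ∎

**Proposition 1** (False detections). *Let $t<J$. Suppose that each time $j\le t$ is thin, with $\alpha_j>0$ and $r_j\ge1$. Then $t+1$ is thin.*

*Proof:* For $i\notin T_{t+1}$ we have $(x_i^{(t+1)})^2/\alpha_t\le(1+3\kappa)(\xi_i^{(t)})^2$ and $|\xi_i^{(t)}|\le b$. By (8), (9) and (15),
$$q_i^{(t+1)}\le4p\exp\big((\xi_i^{(t)})^2/2\big)=\kappa\,\psi(\xi_i^{(t)})^2\le\kappa .\tag{17}$$
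It remains to bound $|T_{t+1}|$ and $\sum_iq_i^{(t+1)}$.

*Case (a).* Fix $j\le t$ and use the notation of Lemma 5 at time $j$. Split $\xi^{(j)}=\xi'+\xi''$, where
$$\xi'=Pd_S/\sqrt{\alpha_j},\qquad\xi''=P(d_{T\setminus S}+w)/\sqrt{\alpha_j}.$$
Lemma 5 and (16) give $\|\xi''\|\le8\delta\sqrt n$. Also $\|\xi^{(j)}\|\le\sqrt n$ and $k/n\le\delta^2$. Hence $g=\xi'/(1+10\delta)$ has $\|g\|^2\le n-k$, and Lemma 4 applies to it with $U=T_0$.

For $F\subseteq T^c$ with $|F|\le s$, we have $P_{F,T}=\nu H_{F,T}$. Therefore
$$\|\xi''_F\|\le\sqrt m\,(5\delta^2+3\kappa)=8\delta^2\sqrt m .$$
Let $E=\{i\notin T:|\xi_i''|>1/b\}$. Since $\delta^2m\le1600s\ell$,
$$\min(|E|,s)\le64\delta^4b^2m\le s/(32\ell).$$
Thus $|E|\le s/(32\ell)$.

Let $i\notin T\cup E$. If $|g_i|\ge b$, then $\psi(g_i)=1$. Otherwise $10\delta b^2\le1$ gives $|\xi_i^{(j)}|\le|g_i|+2/b$, so $(\xi_i^{(j)})^2\le g_i^2+8$. In both cases $\psi(\xi_i^{(j)})^2\le\mathrm e^4\psi(g_i)^2$. Consequently
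$$\sum_{i\notin T}\psi(\xi_i^{(j)})^2\le\frac s{32\ell}+\mathrm e^4Cb^2\Big(\frac{4np}\kappa+k\log n\Big)\le\frac s{16\ell}.\tag{18}$$
The last step holds for large $C_1$, because the second term is $O((k+np)\ell^4)$ while $s\ge10^{-7}C_1(k+np)\ell^5/1600$.

By (18), at most $s/(16\ell)$ new indices exceed the level $b$ at step $j$. For K-EM-IRLS, a further $K=np\le s/(16\ell)$ are forced. Since $J\le4\ell$, we obtain $|T_{t+1}|\le k+s/2\le s$. Then (17) and (18) give $\sum_iq_i^{(t+1)}\le2s$.

*Case (b).* Suppose that $|T_{t+1}|>2k$. Choose $T$ with $T_t\subseteq T\subseteq T_{t+1}$ and $|T|=2k$. The sets $F_j=(T_{j+1}\setminus T_j)\cap T$, for $0\le j\le t$, are disjoint and have total size $k$. Lemma 5 at time $j$ gives
$$b\sqrt{|F_j|}\le\|\xi^{(j)}_{F_j}\|\le\sqrt m\,\big(2\|H_{F_j,T}\|+3\kappa\big).$$
Squaring and summing,
$$b^2k\le8m\Delta(2k,J)^2+18mJ/n^2\le3200k(J+\log n)+J<C_0k\log(nR).$$
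This contradicts $b^2\ge C_0\log(nR)$. Thus $|T_{t+1}|\le s$, and (17) gives $\sum_iq_i^{(t+1)}\le s+1\le2s$. ∎

**Proposition 2** (Contraction). *There is a thin time $t_0$ with $1\le t_0\le J$, up to which the iteration is well defined, such that $a_{t_0}<\zeta$ and $\alpha_{t_0}\ge\zeta^4/n^7$.*

*Proof:* We run an induction for as long as $a_t\ge\zeta$ and $t<J$. The hypothesis is that all times $j\le t$ are thin, with $\zeta\le a_j\le3$ and $2\le r_j\le n^2/\zeta^2$. At $t=0$ it follows from (3) and (16).

Use the notation of Lemmas 1 and 5 at time $t$, and put
$$\rho_t=\nu r_t,\qquad\varphi^{(t)}=\min(1,\pi^{(t)}/\nu).$$
By Proposition 1, time $t+1$ is thin.

*Step 1: large entries are detected.* By (8) and (9),
$$\pi_i^{(t+1)}/\nu\le\frac{n^2}{p\zeta}\,\mathrm e^{-x_i^2/(4\alpha_t)}\le\mathrm e^{6\ell-x_i^2/(4\alpha_t)} .$$
For $\tau\ge0$ we have $\tau\min(1,\mathrm e^{6\ell-\tau})\le6\ell$. Hence, by (15),
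$$\sum_{i\in T}\pi_i^{(t+1)}x_i^2\le\sum_{i\in T}\varphi_i^{(t+1)}x_i^2\le24s\ell\alpha_t\le\delta^2\nu^2a_t^2 .\tag{19}$$
Since $|z_i|\le|x_i|/\nu$ and $\|z_S-x^\star\|\le5\delta a_t$, it follows that
$$\|\varphi^{(t+1)}x^\star\|\le6\delta a_t .\tag{20}$$

*Step 2: the small variance.* Thinness gives $\sum_i\pi_i^{(t+1)}\ge n/2$. From $x_{T^c}=v_{T^c}-w$ and $v=Pd_T+Pw$ we get
$$\|x_{T^c}\|\le\sqrt\nu\,(1.01\|d\|+4\delta a_t).$$
Also $\epsilon_{t+1}\le\|d\|/n\le0.01\sqrt\nu\|d\|$. Inserting these bounds and (19) in (2) gives
$$a_{t+1}\le2\|d\|+8\delta a_t .\tag{21}$$
Lemma 5 gives $\|d\|\le1+7\delta a_t$, so $a_{t+1}\le3$.

For a lower bound, $v=Pv$, (16) and $\nu\le1/2$ give
$$n\alpha_{t+1}\ge(1-\kappa)\|v_{T_{t+1}^c}\|^2\ge\|v\|^2/4 .$$
Moreover,
$$\|x_S\|\ge\nu\|z_S\|\ge\nu(1-15\delta)\ge0.9\nu .\tag{22}$$
Thus $\|v\|\ge\|x\|/r_t\ge2\zeta^2/n^3$, and $\alpha_{t+1}\ge\zeta^4/n^7$.

*Step 3: the large variance.* By (19) and (22),
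$$\sum_iq_i^{(t+1)}x_i^2\ge\|x_S\|^2/2\ge\nu^2/4 .$$
Since $\|d\|\le2$ and $\|x\|\le3$, we have $\nu^2/36\le\sum_iq_i^{(t+1)}\le2s$. So $\beta_{t+1}$ is well defined, and
$$\|x_S\|^2/(4s)\le\beta_{t+1}\le9+144/m^2\le10 .$$
The upper bound gives $r_{t+1}\le n^2/\zeta^2$ whenever $a_{t+1}\ge\zeta$. The lower bound and $4s\le\delta^2m$ give
$$\rho_{t+1}=\frac{n\beta_{t+1}}{a_{t+1}^2}\ge\frac{\|x_S\|^2}{\nu\delta^2a_{t+1}^2}.\tag{23}$$
With (22), this implies $r_{t+1}\ge2$, and the induction continues.

*Step 4: growth of the variance ratio.* Let $t\ge1$ and $D=\{i\in S:\pi_i^{(t)}<\nu\}$. By (20) at the previous step, $\|x^\star_{S\setminus D}\|\le18\delta$. Hence $\|z_D\|\ge1-33\delta\ge3/4$.

On $D$ we have $|z_i|\le(2+1/\rho_t)|x_i|$, so $\|x_S\|\ge\min(1,\rho_t)/4$. Multiply this by (22), insert the product in (23), and use $a_{t+1}\le3$:
$$\rho_{t+1}\ge\frac{\min(1,\rho_t)}{5\delta^2a_{t+1}^2}\ge\frac{3\min(1,\rho_t)}{\delta a_{t+1}}\ge\frac{\min(1,\rho_t)}\delta .\tag{24}$$
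Since $\rho_1\ge1/n$, we get $\rho_t\ge1$ for all $t\ge t'$, where $t'=1+\lceil\log n/\log(1/\delta)\rceil$. Then (24) gives $1/\rho_t\le\delta a_t$ for $t>t'$.

*Step 5: contraction.* Let $t>t'$. We have $\min(1,\theta/\nu)\le\varphi^{(t)}+1/\rho_t$. Lemma 5 and (20) therefore give $\|d\|\le6\delta a_{t-1}+8\delta a_t$. By (21),
$$a_{t+1}\le36\delta\max(a_t,a_{t-1})\le\sqrt\delta\,\max(a_t,a_{t-1}).$$
While the induction runs, $a_{t'+2j}\le3\delta^{j/2}$. This is below $\zeta$ for $j=\lfloor2\log(3/\zeta)/\log(1/\delta)\rfloor+1$. For this $j$,
$$t'+2j\le4+\frac{\log n+4\log(3n^4R^2)}{\log(1/\delta)}\le5+\frac{17\log(nR)}{\log(1/\delta)} .$$
So $a_t<\zeta$ occurs for a first time $t_0\le J$. That time is thin, and Step 2 gives the lower bound on $\alpha_{t_0}$. ∎

*Proof of Theorem 2:* Take $t_0$ from Proposition 2, $T=T_{t_0}$ and $\sigma=\nu/2$. Then (11) gives $\|x^{(t_0)}-x^\star\|\le2a_{t_0}<2\zeta$, which is (7).

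Now let $R(x^\star)\le R$. We have $M=16n^2R/m\le n^2R$ and $\log(2/p)\le n$. Hence
$$\alpha_{t_0}<\zeta^2/n\le1/(M^4\log(2/p)),$$
and Theorem 1 applies. For K-EM-IRLS, its extra hypothesis holds because $k+K\le s$.

The bounds on $t_0$ follow from $t_0\le J$. In case (b) we use $\log(1/\delta)\ge\frac14\log(m/(k\ell))$, which holds when $C_1\ge1600^2$. ∎

### E. Failure at large dynamic range

*Proof of Theorem 3:* Write $x^\star=e_1+\gamma h$, where $e_1$ is the first basis vector and $h$ is the indicator of $\{2,\dots,k\}$. Since $m/k\ge\log n$, we have $\gamma\le n^{-80}$.

By (14), $\|Hh\|_\infty\le1$ except with probability $2n\mathrm e^{-m/(8k)}\le1/n$. On this event, $\|Ph\|_\infty\le2\nu$. We intersect it with the event of Appendix D for $R=n$.

Proposition 2 makes no assumption on $R(x^\star)$. Applied with $\zeta=n^{-6}$, it gives a thin time $t_0\le8\log n$ with $n^{-31}\le\alpha_{t_0}\le n^{-13}$. We prove by induction that, for every $t>t_0$,
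$$0<\alpha_t\le n^{-13},\qquad q_i^{(t)}\le1/n\quad(i\ne1).\tag{25}$$

Let $t=t_0$, or let $t>t_0$ satisfy (25). Write $\alpha=\alpha_t$ and $x=x^{(t+1)}$. Lemma 2 applies with $\sigma=8/n$, and with $T=T_{t_0}$ or $T=S$ respectively. By (11), $\|x^{(t)}-x^\star\|\le n^{-5}$, so the further hypotheses of that lemma hold. Also $\omega_1^{(t)}\le4n$ by (10), and $\alpha\omega_i^{(t)}\le1$ for every $i$. Thus (12) gives
$$\|x-e_1\|\le\tfrac n4(4n\alpha+k\gamma)+\sqrt k\,\gamma\le n^2(\alpha+\gamma).\tag{26}$$
In particular $x_1\ge1/2$. Then (13) and $\log(2/p)\le n$ give $\pi_1^{(t+1)}\le\alpha^2$. For the other coordinates we distinguish two cases.

*Case $\alpha\ge4n^4\gamma^2$.* By (26), $x_i^2\le\alpha$ for $i\ne1$. Hence $q_i^{(t+1)}\le\sqrt{8\mathrm en\alpha}\le1/n$.

*Case $\alpha<4n^4\gamma^2$.* Here $\alpha<n^{-31}$, so $t>t_0$ and (25) holds at time $t$. In Lemma 1, write
$$d=f+w,\qquad f=d_1e_1+\gamma h,\qquad w=-u_{[n]\setminus\{1\}} .$$
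By (25), $\|w\|\le2\|v\|/n\le\sqrt\alpha$. Put $L=\sqrt{m\alpha/k}$, so that $L\ge\sqrt\alpha$. From (16),
$$0.7\sqrt{\nu k}\,\gamma\le\|Pf\|\le\|v\|+\|w\|\le1.1\sqrt{n\alpha},$$
and therefore $\nu\gamma\le2L$. For every $i$ it follows that
$$|v_i-d_1P_{i1}|\le2\nu\gamma+\|w\|\le5L .$$

Now $|v_1|=\alpha\omega_1^{(t)}|x_1|\le8n\alpha\le L$, so $|d_1|P_{11}\le6L$. For $i\ne1$ we have $|P_{i1}|\le\nu\delta\le P_{11}$. Hence $|v_i|\le11L$ and $|x_i|\le12L$. By (13),
$$q_i^{(t+1)}\le\sqrt{8n\alpha}\,\mathrm e^{72m/k}\le6n^{5/2}\gamma\,\mathrm e^{72m/k}\le1/n .$$

In both cases $\sum_i\pi_i^{(t+1)}\ge n/2$ and $q_1^{(t+1)}>0$. By (2), (10) and (26),
$$\alpha_{t+1}\le\frac2n\big(4\alpha^2+2n^4(\alpha+\gamma)^2\big)\le n^{-13}.$$
By (16), the nonzero vector $v=Pv$ cannot be supported on $S$. So $x_{S^c}\ne0$ and $\alpha_{t+1}>0$. This proves (25).

Finally, let $t>t_0$ and use the same decomposition $d=f+w$. From $\|w\|\le2\|Pd\|/n$ we get $\|w\|\le\|f\|/10$. By (16) and $\nu\le1/2$, we have $\|(I-P)f\|\ge0.7\|f\|$. Therefore
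$$\|x^{(t+1)}-x^\star\|=\|(I-P)d\|\ge0.6\|f\|\ge\tfrac12\gamma\sqrt{k-1}.$$
∎
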